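# THE PRICE OF SELECTING A TRUNCATED SPECTRAL MEMORY ON ITS OWN GRADIENT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A low-rank spectral update keeps the $k$ leading singular pairs of a gradient memory. With an independent validation gradient, choosing among a few such memories costs $O(\sigma\sqrt{kT})$, whatever the size of the matrix. We show that this rate is unattainable when fitting and selection share one noisy $m\times r$ gradient. For $m>r\ge 2k$ and $T\le k^2$, the minimax regret is $\sigma(k^2r)^{1/6}\sqrt T$, up to logarithms of $k$ and of the number of memories. A single choice between two rank-one memories costs $\Theta(\sigma r^{1/6})$. The rate extends to longer horizons when the comparator switches. The lower bound holds for every selector and uses a spike just below the spectral detection threshold. The upper bound uses a penalized Stein score that stays valid when singular values cross. Reusing the observation therefore has a polynomial dependence cost, a factor $(r/k)^{1/6}$, which no correction removes.

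## 1 INTRODUCTION

A memory that contains the current gradient looks too good on that gradient. Stein's identity removes this optimism on average, but a selector must act on one realization. We ask whether the remaining uncertainty can make selection harder for every method.

We use the model of *Selecting Spectral Memory from the Original Gradient* (Anonymous, 2027):
$$G_t=S_t+\sigma Z_t\in\mathbb R^{m\times r},\qquad M_{t,i}=B_{t,i}+a_{t,i}G_t,\qquad i=1,\dots,N. \tag{1}$$
The entries of $Z_t$ are fresh standard Gaussians and $\sigma$ is known. The hidden signal is predictable and square integrable. The offsets $B_{t,i}$ and gains $a_{t,i}>0$ are known functions of the past.

That paper selects among the full polar factors of the memories. Its oracle inequality retains a response term for dependence, while its lower bound uses actions that ignore the observation. It does not decide whether dependence has a minimax cost. We ask what happens when the polar factor is truncated:
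$$A_{t,i}=\operatorname{polar}_k(M_{t,i}),\qquad \operatorname{polar}_k\Big(\sum_j s_ju_jv_j^\top\Big)=\sum_{j\le k}u_jv_j^\top,\qquad s_1\ge\dots\ge s_r. \tag{2}$$
Such actions arise in low-rank orthogonalized optimization (Ahn et al., 2025; Shulgin et al., 2026, Appendix F). Truncation reduces the Frobenius norm to $\sqrt k$, which suggests that selection becomes easier. It also cuts the spectrum where singular values may be crowded. We show that this second effect sets the price.

**Contributions.** Theorem 1 identifies the scale $(k^2r)^{1/6}$ from both sides, uniformly over aspect ratios. Its lower bound rests on two signal laws that are hard to distinguish but give very different descent along the fitted action (Lemma 5). Its upper bound combines an exponential moment for a penalized Stein score (Lemma 3) with a gap estimate valid for every conditional mean (Lemma 4).

**Relation to SURE and aggregation.** Divergences of spectral maps are known (Stein, 1981; Candès et al., 2013). Aggregation without splitting has been studied under squared loss for affine estimators (Dalalyan & Salmon, 2012; Peng, 2026) and Lipschitz estimators (Bellec & Zhang, 2021). The map (2) is discontinuous where $s_k=s_{k+1}$, so these results do not apply. We know of no earlier minimax rate for selecting among truncated polar actions. Exponential weights on switching paths (cf. Herbster & Warmuth, 1998) and Gaussian changes of variables (Üstünel & Zakai, 2000) are standard tools.

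**Spiked matrices and spectral gaps.** Our hard signals lie just below the symmetric-matrix version of the transition of Baik et al. (2005). Onatski et al. (2013) showed that the likelihood ratio of a subcritical spike is asymptotically a power of a determinant. We choose a prior that makes this form accurate near the edge. Mangoubi & Vishnoi (2025) reduced eigenvalue-gap bounds to the zero-mean case by coupling Dyson Brownian motions. Lemma B.1 adapts their argument to singular values.

## 2 THE MINIMAX PRICE OF A TRUNCATED MEMORY

Throughout, $m>r\ge2k\ge2$, $N\ge2$ and $1\le K\le T$. Constants $c,C>0$ are absolute, and $C_q$ depends only on $q$.

A *selector* outputs $Q_t=\sum_iq_{t,i}A_{t,i}$, where the probability vector $q_t$ is any function of $G_1,\dots,G_t$ and independent randomness. Its regret against a deterministic path $p\in\{1,\dots,N\}^T$ is the expected first-order descent that it misses,
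$$\mathbb E\sum_t\langle S_t,A_{t,p_t}-Q_t\rangle. \tag{3}$$
For a given bank of memories, take the infimum over selectors of the supremum of (3) over signals and paths with at most $K$ constant runs. Let $\mathcal R$ be the supremum of this value over banks. Put
$$\rho=(k^2r)^{1/6},\qquad \tau=T/K,\qquad L=\log(ek),\qquad H=K\log(eN\tau).$$

**Theorem 1 (Price of original-data selection).**
$$\boxed{\;c\,\sigma\rho\,\frac{K\sqrt{\min(\tau,k^2)}}{L^{3/2}}\ \le\ \mathcal R\ \le\ C\,\sigma\rho\,K\sqrt{\tau\,\log(eN\tau)\log(ek\tau)}.\;} \tag{4}$$
*The lower bound needs only two memories with constant offsets and deterministic signal paths. If $Q_t$ may be any causal output in*
$$\mathcal K_k=\{P:\|P\|_{\rm op}\le1,\ \|P\|_*\le k\},$$
*the worst-case regret is still at least $c\sigma\rho KL^{-3/2}$.*

For $\tau\le k^2$, the two sides of (4) differ only by logarithms of $k$ and $N$. For bounded $k$, $N$ and $\tau$, they give $\mathcal R\asymp\sigma r^{1/6}T$. The last assertion covers rounding a mixture back to rank $k$, and also rules that ignore the bank.

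**Proposition 2 (Independent evaluation).** *Suppose the selector also sees $S_t+\sigma'Z_t'$, where $Z_t'$ is fresh and independent of $Z_t$. Then regret $\sigma'\sqrt{2kTH}$ is attainable.*

Thus, for $\sigma'=\sigma$ and $\tau\le k^2$, dependence costs the factor $\rho/\sqrt k=(r/k)^{1/6}$, up to logarithms. Gaussian splitting does not avoid this cost, because it replaces the comparators by memories fitted on noisier data.

By scaling, we take $\sigma=1$ from now on.

## 3 A SCORE THAT SURVIVES CROSSING SINGULAR VALUES

For $M$ with distinct positive singular values, let $\Lambda(M)$ be the multiset consisting of

- $1/(s_i-s_j)$ and $1/(s_i+s_j)$, for $i\le k<j$;
- $2/(s_i+s_j)$, for $i<j\le k$;
- $m-r$ copies of $1/s_i$, for $i\le k$.

These are the nonzero eigenvalues of the derivative of $\operatorname{polar}_k$. Define
$$d(M)=\sum_{\ell\in\Lambda(M)}\ell,\qquad b_\eta(M)=\sum_{\ell\in\Lambda(M)}\min(\eta^2\ell^2,1).$$

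**Lemma 3 (Exponential optimism bound).** *There is an absolute $C_0$ such that, for every fixed $B$ and $\eta>0$, with $M=B+Z$ and $A=\operatorname{polar}_k(M)$,*
$$\mathbb E\langle Z,A\rangle=\mathbb E\,d(M),\qquad \mathbb E\exp\{\eta\langle Z,A\rangle-\eta d(M)-C_0b_\eta(M)\}\le e^{\eta^2k}. \tag{5}$$

The proof changes variables through $M\mapsto M-hA$. This map can push retained singular values past discarded ones, so it is not injective. The penalty $b_\eta$ pays for the extra preimages.

**Algorithm 1 (Penalized Stein weights).** Start with the uniform distribution $\pi_0$ on paths with at most $K$ runs. At step $t$:

1. Observe $G_t$ and compute the actions (2).
2. Score each action by $u_{t,i}=\langle G_t,A_{t,i}\rangle-d(M_{t,i}/a_{t,i})-C_0b_\eta(M_{t,i}/a_{t,i})/\eta$.
3. Set $\pi_t(p)\propto\pi_{t-1}(p)e^{\eta u_{t,p_t}}$ and output $Q_t=\sum_p\pi_t(p)A_{t,p_t}$.

Appendix A bounds the regret by
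$$\frac H\eta+T\eta k+\frac{C_0T}{\eta}\sup_B\mathbb E\,b_\eta(B+Z). \tag{6}$$

**Lemma 4 (Crowding at the cut).** *For every fixed $B$,*
$$\mathbb E\,b_\eta(B+Z)\le\mathbb E\,b_\eta(Z)\le C\eta^2\rho^2\Big(L+\log_+\frac1{\eta\rho}\Big). \tag{7}$$

The scale $1/\rho$ is the spacing of the singular values of pure noise near index $k$. Appendix B obtains it from an exact identity for inverse cubes of gaps. Optimizing $\eta$ in (6) gives the upper bound in (4).

## 4 TWO NEARLY CRITICAL SIGNALS THAT LOOK ALIKE

In the hard instance, one memory holds a fixed direction of known value. The other follows the top eigenspace of a block of size $n=r-k$. The symmetric part of that block is
$$Y=xx^\top+W,$$
where $W$ is a GOE matrix with density proportional to $e^{-\|W\|_F^2/2}$. The spectral edge of $W$ is $\lambda_*=\sqrt{2n}$, and the critical spike strength is $\theta_*=\lambda_*/2$.

Let $\mathcal N(t)$ be the mass above $t$ of the semicircle measure on $[-\lambda_*,\lambda_*]$ with total mass $n$. Its Stieltjes transform is $X(y)=y-\sqrt{y^2-2n}$. For a large absolute constant $\Gamma$, set
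$$\zeta_0=k^{2/3}n^{-1/6},\qquad \zeta=\Gamma L\zeta_0,\qquad \kappa=n^{1/4}\zeta^{3/2}=(\Gamma L)^{3/2}k,\qquad \theta_0=\tfrac12X(\lambda_*+2\zeta).$$
For $z\in[\lambda_*+4\zeta,\lambda_*+6\zeta]$, draw $x\in\mathbb R^n$ from
$$\mu_z(dx)\propto \exp\big(|x|^4/2-z|x|^2\big)\,\mathbf 1\{|x|^2\le\theta_0\}\,dx.$$
The quartic term cancels against the likelihood. The posterior density is therefore proportional to
$$\exp\big(-x^\top(z-Y)x\big)\,\mathbf 1\{|x|^2\le\theta_0\}. \tag{8}$$

Order the eigenvalues $\lambda_j(Y)$ decreasingly. Sign changes and coordinate exchanges in (8) show that $\mathbb E_z[xx^\top\mid Y]$ has the eigenvectors of $Y$, with corresponding eigenvalues $w_1\ge\dots\ge w_n\ge0$. Hence the top-$k$ projector $\Pi(Y)$ has conditional gain $g=\sum_{j\le k}w_j$.

Let $f_z$ be the density of $Y$. Define $\gamma_j$ by $\mathcal N(\gamma_j)=j$, and put
$$F(z)=\frac12\sum_{j\le k}\frac1{z-\gamma_j}.$$

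**Lemma 5 (Close laws with concentrated gains).** *Suppose $\kappa\le n$ and $\Gamma$ is sufficiently large. For $0<\varepsilon\le1$ and $z_\pm=\lambda_*+(5\mp\varepsilon)\zeta$,*
$$1-\Big(\int\sqrt{f_{z_+}f_{z_-}}\Big)^2\le C(\varepsilon^2\log\kappa+\kappa^{-4}), \tag{9}$$
$$\mathbb E_z|g-F(z)|+\frac1k\,\mathbb E_z|kw_1-F(z)|\le\frac{C}{\Gamma\sqrt L\,\zeta}\qquad(z=z_\pm). \tag{10}$$
*The constants do not depend on $\Gamma$.*

Ignoring logarithms, $T$ observations cannot detect the shift $\varepsilon\approx T^{-1/2}$. That shift changes the gain by about $\varepsilon k/\zeta\approx\rho/\sqrt T$ per step. For $T\le k^2$, this change exceeds the fluctuations (10) that a selector could exploit by looking at the current gradient. We give the fixed direction a value between the two gains, so that every selector often chooses the worse action. Appendix D completes the argument.

## 5 DISCUSSION AND CONCLUSION

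For truncated polar memories, the price of original-data selection is set by the inverse spacing of singular values at the cut. The price under independent evaluation is set by the norm of the action. The two scales agree when $k$ is proportional to $r$ and separate polynomially at low rank.

The lower bound stops growing when runs are longer than $k^2$, and we do not determine the rate for longer runs. For arbitrary outputs in $\mathcal K_k$, we prove only a cost per run. The hard bank belongs to the affine class (1), but we do not claim the same cost for any prescribed bank of exponential averages.

## A THE EXPONENTIAL MOMENT AND THE UPPER BOUND

**Proof of Lemma 3.** In singular-value coordinates, Lebesgue measure is proportional to $J(s)\,ds\,dU\,dV$ on the chamber $s_1>\dots>s_r>0$, where
$$J(s)=\prod_i|s_i|^{m-r}\prod_{i<j}|s_i^2-s_j^2|.$$
The vector field $A$ is the constant direction $\mathbf e=(1,\dots,1,0,\dots,0)$ in $s$, with $k$ ones. Directly,
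$$\partial_{\mathbf e}\log J=d(M),\qquad J(s-h\mathbf e)/J(s)=\prod_{\ell\in\Lambda(M)}|1-h\ell|.$$
Since $J$ vanishes on the walls of the chamber, integration by parts gives the first part of (5). The product is the absolute Jacobian of $\Phi_h(M)=M-h\operatorname{polar}_k(M)$.

*Counting preimages.* For $h>0$, put
$$\alpha(M)=\#\{i\le k:s_i-s_{k+1}\le2h\},\qquad \beta(M)=\#\{j>k:s_k-s_j\le h\}.$$
We claim that every $Y$ with distinct positive singular values satisfies
$$\sum_{M\in\Phi_h^{-1}(Y)}9^{-\alpha(M)-\beta(M)}\le1. \tag{A.1}$$
Given a preimage, label each singular value of $Y$ by $+$, $-$ or $0$ according as it arises as $s_i-h$, $h-s_i$ or $s_j$, where $i\le k<j$. Read the labels in decreasing order of singular value. This word and $Y$ determine the preimage. The word begins with $k-\alpha$ pluses and ends with $r-k-\beta$ zeros. Hence at most $3^{\alpha+\beta}$ preimages have a given pair $(\alpha,\beta)$.

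If some preimage has $\alpha=0$, then $s_k(Y)-s_{k+1}(Y)>h$. None of the top $k$ values can then be labelled $-$, since they exceed $h$. None can be labelled $0$, since a lower value raised by at most $h$ cannot overtake it. So the preimage is unique. Otherwise the sum is at most $\sum_{\alpha\ge1,\beta\ge0}3^{-\alpha-\beta}=3/4$. This proves (A.1).

*Changing variables.* Apply the area formula and (A.1) to the Gaussian density centred at $B$. This gives $\mathbb Ee^{hV_h}\le1$ for
$$V_h=\langle Z,A\rangle-\frac{hk}2+\frac1h\Big(\sum_\ell\log|1-h\ell|-(\alpha+\beta)\log9\Big).$$
For $h\in[\eta,2\eta]$, Jensen's inequality gives $\mathbb Ee^{\eta V_h}\le1$. By convexity, the same holds with $V_h$ replaced by its average over this interval.

Each index counted by $\alpha$ or $\beta$ supplies an $\ell\ge1/(4\eta)$, so $\alpha+\beta\le32b_\eta$. Moreover,
$$\int_1^2v^{-1}\log|1-vx|\,dv\ge-x-C\min(x^2,1)\qquad(x\ge0).$$
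For $x\le1/4$ this follows by Taylor expansion. For $x>1/4$ the integral is bounded below by an absolute constant. Taking $x=\eta\ell$ proves (5). □

**Proof of the upper bound in Theorem 1.** Write $g_{t,i}=\langle S_t,A_{t,i}\rangle$ and $\Omega_t=\sum_p\pi_{t-1}(p)e^{\eta u_{t,p_t}}$. Jensen's inequality gives
$$\sum_p\pi_{t-1}(p)e^{\eta(u_{t,p_t}-g_{t,p_t})}=\Omega_t\sum_p\pi_t(p)e^{-\eta g_{t,p_t}}\ge\Omega_te^{-\eta\langle S_t,Q_t\rangle}.$$
By Lemma 3, the left side has conditional mean at most $e^{\eta^2k}$ given the past. Taking logarithms yields $\eta\,\mathbb E\langle S_t,Q_t\rangle\ge\mathbb E\log\Omega_t-\eta^2k$.

There are at most $e^H$ paths, so $\sum_t\log\Omega_t\ge\eta\sum_tu_{t,p_t}-H$ for each of them. The first part of (5) now gives (6).

Choose $\eta=\rho^{-1}\sqrt{H/(T\log(ek\tau))}$. Then $\log_+(1/(\eta\rho))\le\log(ek\tau)$. Since $k\le\rho^2$, substituting (7) proves the bound. □

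**Proof of Proposition 2.** Use the score $u_{t,i}=\langle S_t+\sigma'Z_t',A_{t,i}\rangle$. It is unbiased, and $e^{\eta(u_{t,i}-g_{t,i})}$ has conditional mean $e^{\eta^2\sigma'^2k/2}$. The preceding argument bounds the regret by $H/\eta+T\eta\sigma'^2k/2$. Optimize over $\eta$. □

## B SINGULAR-VALUE GAPS FOR AN ARBITRARY MEAN

In this appendix, $a=m-r$ and $\delta_i=s_i-s_{i+1}$, with $s_{r+1}=0$.

**Lemma B.1 (Pure noise is most crowded).** *Let $\Psi$ be a bounded continuous function of $(\delta_1,\dots,\delta_r)\in[0,\infty)^r$ that is nonincreasing in each coordinate. Then $\mathbb E\Psi(B+Z)\le\mathbb E\Psi(Z)$.*

*Proof.* The singular values of a matrix Brownian motion solve $ds=dw+\frac12\nabla\log J(s)\,dt$, with $w$ a standard Brownian motion. For $m>r$, a solution started in the open chamber stays there (Bru, 1991). Twice the drift of $\delta_i$, for $i<r$, is
$$\frac2{\delta_i}-\delta_i\Big[\frac a{s_is_{i+1}}+\sum_{j\ne i,i+1}\sum_\pm\frac1{(s_i\pm s_j)(s_{i+1}\pm s_j)}\Big].$$
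For $i=r$ it is $a/\delta_r-2\delta_r\sum_{j<r}[(s_j-s_r)(s_j+s_r)]^{-1}$. Every denominator is a product of nonnegative combinations of gaps. Each drift is therefore nondecreasing in the other gaps.

Drive two solutions by the same $w$, starting from an interior point $s$ and from $\epsilon s$, where $0<\epsilon<1$. By the mean value theorem, the difference $D$ of their gap vectors solves $D'=R(t)D$. Here $R$ is continuous and has nonnegative off-diagonal entries. Since $D(0)\ge0$, we get $D(1)\ge0$. Now let $\epsilon\to0$ and $s\to s(B)$. □

From here on, $s_i=s_i(Z)$.

**Lemma B.2 (Separated indices).** *For $j-i\ge3$,*
$$\mathbb E(s_i-s_j)^{-2}\le C(j^2r)^{1/3}(j-i)^{-2}. \tag{B.1}$$

*Proof.* First let $r$ be odd. By the decimation theorem of Forrester & Rains (2001), the variables $x_l=s_{2l}^2$ have density proportional to $\prod_l x_l^{a+1}e^{-x_l}\prod_{l<l'}(x_l-x_{l'})^4$. Thus $y_l=s_{2l}$ has density proportional to $\psi^2$, where
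$$\psi=\prod_ly_l^\nu e^{-y_l^2/2}\prod_{l<l'}(y_l^2-y_{l'}^2)^2,\qquad \nu=a+\tfrac32.$$
This is the ground state of a Calogero Hamiltonian (Olshanetsky & Perelomov, 1983). That is, $\Delta\psi=(V-E_0)\psi$ for a constant $E_0$ and
$$V=\sum_l\Big(y_l^2+\frac{\nu(\nu-1)}{y_l^2}\Big)+4\sum_{l<l'}\Big(\frac1{(y_l-y_{l'})^2}+\frac1{(y_l+y_{l'})^2}\Big).$$
Since $\psi$ vanishes at least to second order on every wall, integration by parts gives
$$\int\psi^2\partial_lV=-2\int\Delta\psi\,\partial_l\psi=\int\partial_l|\nabla\psi|^2=0.$$
Sum over $l\le p$. The difference terms within this group cancel. Dropping nonnegative terms and using $\nu(\nu-1)\ge a^2$, we obtain
$$8\,\mathbb E(y_p-y_{p+1})^{-3}\le2\sum_{l\le p}\mathbb E\Big(y_l-\frac{a^2}{y_l^3}\Big)\le8p\,(\mathbb Es_1-\sqrt a)\le16p\sqrt r.$$
The second inequality is the tangent bound $y-a^2/y^3\le4(y-\sqrt a)$. The third uses $\mathbb Es_1\le\sqrt m+\sqrt r$.

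Any four consecutive indices include two consecutive even ones. Hence
$$\mathbb E(s_i-s_{i+3})^{-2}\le C(i^2r)^{1/3}.$$
For even $r$, add $\lambda e_1e_1^\top$ to an $(m+1)\times(r+1)$ Gaussian matrix. As $\lambda\to\infty$, its lower $r$ singular values converge to those of its $m\times r$ corner. Lemma B.1 and monotone convergence transfer the bound.

Finally, $s_i-s_j$ contains $b=\lfloor(j-i)/3\rfloor$ disjoint three-step gaps $d_1,\dots,d_b$. The inequality $(\sum d_l)^{-2}\le b^{-3}\sum d_l^{-2}$ gives (B.1). □

We also need
$$\mathbb E\,s_k^{-2}\le C/m. \tag{B.2}$$
Let $Z'$ consist of the first $r'=\lfloor3k/2\rfloor$ columns of $Z$. Interlacing gives $s_k^{-2}\le\operatorname{tr}(Z'^\top Z')^{-1}/(r'-k+1)$. The trace has mean $r'/(m-r'-1)$, and $m-r'-1\ge(m-1)/4$. This proves (B.2).

**Lemma B.3 (Indices next to the cut).** *Bound (B.1) also holds when $j-i=2$ and $i\le k<j$. Moreover, $\mathbb P(\delta_k\le t)\le C\rho^2t^2$.*

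*Proof.* Let $I$ consist of $p\in\{2,3\}$ consecutive indices, including $k$ and $k+1$. For $i\in I$, write $s_i=y+t\omega_i$ with $\sum\omega_i=0$ and $\max\omega-\min\omega=1$. Condition on $y$, $\omega$ and the other singular values.

Factoring $J$ into linear forms shows that the diameter $t$ has density proportional to
$$t^{n_p-1}\phi(t),\qquad \phi(t)=e^{-t^2|\omega|^2/2}\prod_\iota(1+tc_\iota),\qquad n_2=2,\quad n_3=5,$$
on the interval where all factors are positive. The power of $t$ comes from the coordinate change and the differences within $I$. The product runs over the remaining linear factors. Since $\sum\omega_i=0$, we have $\sum c_\iota=0$. Also
$$|\omega|^2+\sum c_\iota^2\le CU^2,\qquad U^2=1+\frac m{y^2}+\sum_{j\notin I}(y-s_j)^{-2}.$$
Thus $\phi\le1$ everywhere and $\phi\ge1/2$ on $[0,c/U]$. The conditional density is therefore at most $CU^{n_p}t^{n_p-1}$.

We have $y\ge s_k/3$. For $j\notin I$, the distance $|y-s_j|$ is at least one third of the distance from $s_j$ to the farther endpoint of the cluster. That pair of indices straddles the cut and has separation at least $p$.

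For $p=3$, (B.1) and (B.2) give
$$\mathbb EU^2\le C+Cr^{1/3}\sum_{l\ge1}(k+l)^{2/3}l^{-2}\le C\rho^2.$$
The density bound gives $\mathbb Et^{-2}\le C\,\mathbb EU^2$, which is the first claim. With that claim available, the same estimate of $\mathbb EU^2$ holds for $p=2$. Integrating the density proves the second claim. □

**Proof of Lemma 4.** Lemma B.1 gives the first inequality. For the second, divide $\Lambda(Z)$ into three parts.

At most $km$ elements are not inverse differences, and each is at most $1/s_k$. By (B.2), they contribute at most $C\eta^2k$.

The inverse differences with $j-i\ge2$ contribute at most
$$C\eta^2r^{1/3}\sum_{i\le k<j}\frac{j^{2/3}}{(j-i)^2}\le C\eta^2\rho^2L,$$
as one sees by splitting the sum at $j=2k$.

The remaining element contributes
$$\int_\eta^\infty2\eta^2t^{-3}\,\mathbb P(\delta_k\le t)\,dt\le C\eta^2\rho^2\Big(1+\log_+\frac1{\eta\rho}\Big).\qquad\square$$

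## C THE NEARLY CRITICAL PRIOR

**Known edge estimates.** Write $\kappa(v)=n^{1/4}v^{3/2}$ and $\mathcal N_Y(t)=\#\{j:\lambda_j(Y)>t\}$. Then $\mathcal N(\lambda_*-v)\asymp\kappa(v)$ for $0<v\le2\lambda_*$. We use
$$\mathbb P(\lambda_1(W)>\lambda_*+v)\le Ce^{-c\kappa(v)}\qquad(0<v\le\lambda_*), \tag{C.1}$$
$$\|\mathcal N_W(t)-\mathcal N(t)\|_{L^q}\le C_q\sqrt{\log(2+\mathcal N(t))}\qquad(t\in\mathbb R). \tag{C.2}$$

Bound (C.1) is due to Ledoux & Rider (2010). Bound (C.2) follows by the method of Dallaporta (2012), which we recall.

For the GUE with the same edge, the count is distributed as a sum of independent Bernoulli variables. Its mean is $\mathcal N(t)+O(1)$, uniformly (Götze & Tikhomirov, 2005). Its variance is asymptotic to $(2\pi^2)^{-1}\log\mathcal N(t)$ along every sequence with $t\ge0$ and $\mathcal N(t)\to\infty$ (Gustavsson, 2005, Lemma 2.3). The variance is also even in $t$ and at most the mean. It is therefore at most $C\log(2+\mathcal N(t))$ throughout, and Bernstein's inequality gives (C.2) for the GUE.

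The GUE count has the law of $\lfloor(\mathcal N_W+\mathcal N_{W'})/2\rfloor$, where $W'$ is an independent GOE matrix of size $n+1$ (Forrester & Rains, 2001, Theorem 4.3). By interlacing, the two GOE means differ by at most one. Conditional Jensen then gives (C.2).

We also use the standard bound, for independent standard Gaussians $N_j$,
$$\Big\|\sum_jc_j(N_j^2-1)\Big\|_{L^q}\le C_q\Big(\sum_jc_j^2\Big)^{1/2}. \tag{C.3}$$

**Regular matrices.** Until the end of Lemma C.1, let $\zeta$ be any scale with $1\le\kappa=\kappa(\zeta)\le n$. For $y-\lambda_*\in[\zeta,6\zeta]$, the formula for $X$ gives
$$-X'(y)\asymp\kappa/\zeta^2,\qquad \lambda_*-X(y)\asymp\kappa/\zeta. \tag{C.4}$$
Put $X_Y(y)=\operatorname{tr}(y-Y)^{-1}$ and
$$\xi(Y)=\zeta\int_{-\infty}^{\lambda_*+\zeta}\frac{|\mathcal N_Y(t)-\mathcal N(t)|}{(\lambda_*+2\zeta-t)^2}\,dt.$$
If $\lambda_1(Y)\le\lambda_*+\zeta$ and $y\ge\lambda_*+2\zeta$, integration by parts gives
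$$|X_Y(y)-X(y)|\le\xi/\zeta,\qquad |X_Y'(y)-X'(y)|\le2\xi/\zeta^2. \tag{C.5}$$
If $Y-W$ has rank at most one, interlacing, (C.2) and Minkowski's inequality give
$$\|\xi(Y)\|_{L^q}\le C_q\sqrt{\log(e\kappa)}. \tag{C.6}$$
Call $Y$ *regular at scale $\zeta$* if $\lambda_1(Y)\le\lambda_*+\zeta$ and $\xi(Y)\le\sqrt\kappa$.

**Lemma C.1 (A critical spike stays near the edge).** *Let $u$ be uniform on the sphere and independent of $W$, and put $W_*=W+\theta_*uu^\top$. Then*
$$\mathbb P(\lambda_1(W_*)>\lambda_*+\zeta)\le C_q\kappa^{-q}.$$

*Proof.* We may assume that $\kappa$ is large. By (C.1) and (C.6), $W$ is regular at scale $\zeta/2$ except with probability $C_q\kappa^{-q}$. Condition on such a $W$. Put $y=\lambda_*+\zeta$ and $v_j=1/(y-\lambda_j(W))$.

The event requires $\theta_*u^\top(y-W)^{-1}u>1$. Writing $u$ as a normalized Gaussian vector turns this into $\sum_jN_j^2(\theta_*v_j-1)>0$. By (C.4), (C.5) and $\kappa/\zeta^2\ge1$,
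$$\sum_j(\theta_*v_j-1)=\theta_*(X_W(y)-\lambda_*)\le-\frac{c\sqrt n\,\kappa}{\zeta},\qquad \sum_j(\theta_*v_j-1)^2\le\frac{Cn\kappa}{\zeta^2}.$$
Apply (C.3) and Markov's inequality. □

**Proof of Lemma 5.** Return to the scales of Section 4, and take $u=x/|x|$. Then $W\preceq Y\preceq W_*$. By Lemma C.1 and (C.6), $Y$ is regular except with probability $C\kappa^{-8}$, under every $\mu_z$.

*Removing the truncation.* For regular $Y$, the posterior (8) is $N(0,\frac12(z-Y)^{-1})$ conditioned on $|x|^2\le\theta_0$. Before this conditioning, (C.4) and (C.5) give
$$\mathbb E|x|^2=\tfrac12X_Y(z)\le\theta_0-c\kappa/\zeta,\qquad \operatorname{tr}(z-Y)^{-2}\le C\kappa/\zeta^2.$$
By (C.3), the excluded event has probability $O(\kappa^{-8})$. Hence, on regular matrices,
$$f_z(Y)=C_zf_W(Y)\det(z-Y)^{-1/2}\big(1+O(\kappa^{-4})\big),\qquad w_j=\frac{1+O(\kappa^{-4})}{2(z-\lambda_j(Y))}. \tag{C.7}$$
Here $f_W$ is the GOE density and $C_z$ is a normalizing constant.

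*Closeness of the laws.* Abbreviate $f_\pm=f_{z_\pm}$. Since $\partial_z\log\det(z-Y)=X_Y(z)$, (C.5) and (C.7) give
$$\log(f_+/f_-)=\alpha+R(Y),\qquad |R|\le\varepsilon\xi+C\kappa^{-4},$$
on regular matrices, with $\alpha$ deterministic. By exchanging the two densities, we may assume $\alpha\le0$.

Then $(\sqrt{f_+}-e^{\alpha/2}\sqrt{f_-})^2$ is at most $R^2(f_++f_-)$ on regular matrices and at most $f_++f_-$ elsewhere. By (C.6), its integral is at most the right side of (9). Minimizing over the scalar $e^{\alpha/2}$ shows that the integral is at least the left side of (9).

*Gains on regular matrices.* Lemma C.1 and (C.2) supply an absolute $C_1$ such that
$$\mathbb P(\lambda_1(W_*)>\lambda_*+v)\le C\kappa(v)^{-2},\qquad \mathbb P(\lambda_k(W)\le\lambda_*-v)\le C\kappa(v)^{-2}. \tag{C.8}$$
The first holds for $C_1\zeta_0\le v\le\sqrt n$ and the second for $C_1\zeta_0\le v\le2\lambda_*$. For regular $Y$,
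$$\sum_{j\le k}\Big|\frac1{z-\lambda_j(Y)}-\frac1{z-\gamma_j}\Big|=\int_{-\infty}^{\lambda_*+\zeta}\frac{\big|\min(\mathcal N_Y(t),k)-\min(\lfloor\mathcal N(t)\rfloor,k)\big|}{(z-t)^2}\,dt. \tag{C.9}$$
The expected numerator is at most

- $C\sqrt L$ when $|t-\lambda_*|\le C_1\zeta_0$, by (C.2);
- $Ck\,\kappa(|t-\lambda_*|)^{-2}$ elsewhere on $[-\lambda_*,\lambda_*+\zeta]$, by (C.8);
- $Ckn^{-2}$ when $t<-\lambda_*$, by (C.8).

Since $\kappa(\zeta_0)=k$ and $z-t\ge\zeta$, the integral has mean at most $C\sqrt L\zeta_0/\zeta^2=C/(\Gamma\sqrt L\zeta)$.

Together with (C.7), this proves the bound for $g$ on regular matrices. For $kw_1$, use the $j=1$ term of (C.9) and the estimate $|(z-\gamma_1)^{-1}-(z-\gamma_k)^{-1}|\le C\zeta_0/\zeta^2$.

*Gains on the remaining matrices.* Put $h=\theta_*-\theta_0\asymp\kappa/\zeta$. Ky Fan's maximum principle and interlacing give
$$h\,u^\top\Pi(Y)u\le\sum_{j\le k}\big(\lambda_j(W_*)-\lambda_j(Y)\big)\le\lambda_1(W_*)-\lambda_k(W).$$
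The left side is also at most $h\le\sqrt n$. By (C.8), its $L^2$ norm is at most $C\zeta_0$. Since $g=\mathbb E[x^\top\Pi(Y)x\mid Y]$ and $|x|^2\le\sqrt n$,
$$\|g\|_{L^2}\le C\sqrt n\,\zeta_0/h\le C\kappa/\zeta.$$
Also $w_1\le g$ and $F(z)\le k/\zeta$. By Cauchy–Schwarz, irregular matrices contribute at most $C\kappa^{-3}/\zeta$ to the left side of (10). This is within the stated bound. □

## D COMPLETING THE LOWER BOUND

Fix a block length $1\le T_0\le k^2$. We construct two signal laws, indexed by a sign, whose average regret over one block is at least $c\rho\sqrt{T_0}L^{-3/2}$. Square matrices below are padded with $m-r$ zero rows.

**Parameters.** Suppose first that $\kappa\le n$. Take $\varepsilon=c_0/\sqrt{T_0\log\kappa}$ with a small absolute $c_0$. By (9), the laws of $T_0$ independent copies of $Y$ satisfy
$$\mathrm{TV}^2\le1-\Big(\int\sqrt{f_+f_-}\Big)^{2T_0}\le CT_0(\varepsilon^2\log\kappa+\kappa^{-4})\le\tfrac14.$$
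Put $F_0=F(\lambda_*+5\zeta)$. For large $\Gamma$ and $j\le k$, we have $z-\gamma_j\le7\zeta$. Therefore
$$F(z_+)\ge F_0+\Delta,\qquad F(z_-)\le F_0-\Delta,\qquad \Delta=\frac{\varepsilon k}{98\zeta}.$$
Since $\log\kappa\le CL\log\Gamma$, the right side of (10) is at most
$$C\,\frac{\sqrt{\log\Gamma}}{\Gamma}\cdot\frac{\sqrt{T_0}}k\,\Delta.$$
Fix $\Gamma$ so that this is at most $\Delta\sqrt{T_0}/(8k)$.

**The bank and the signals.** Let $x_t$ be independent draws from $\mu_{z_\pm}$, and set
$$S_t=\operatorname{diag}\big((F_0/k)I_k,\ x_tx_t^\top\big).$$
Let $Y_t$ be the symmetric part of the second diagonal block of $G_t$. The remaining coordinates of $G_t$ are independent of $(x_t,Y_t)$, and their law does not depend on the sign.

Use two memories with unit gain and offsets $\lambda\operatorname{diag}(I_k,0)$ and $\lambda\operatorname{diag}(0,I_n)$, duplicated if $N>2$. First-order degenerate perturbation theory for $M^\top M$ shows that, as $\lambda\to\infty$, their actions converge almost surely to
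$$A_{t,1}=\operatorname{diag}(I_k,0),\qquad A_{t,2}=\operatorname{diag}(0,\Pi(Y_t)).$$
The signals are bounded, so the regrets converge uniformly over all rules. It suffices to treat the limiting actions and then take $\lambda$ large. Their conditional gains given the observations are $F_0$ and $g(Y_t)$.

**Selectors.** Let $q_t$ be the weight on the second action. Compare with that action under $+$ and with the first action under $-$. By (10), the two regrets at step $t$ satisfy
$$\mathbb E_+[(1-q_t)(g-F_0)]\ge\Delta\,\mathbb E_+(1-q_t)-\frac\Delta8,\qquad \mathbb E_-[q_t(F_0-g)]\ge\Delta\,\mathbb E_-q_t-\frac\Delta8. \tag{D.1}$$
We have $\mathbb E_+(1-q_t)+\mathbb E_-q_t\ge1-\mathrm{TV}\ge1/2$. The average regret over the block is therefore at least
$$T_0\Delta/8\ge c\sqrt{T_0}\,k^{1/3}n^{1/6}L^{-3/2}\ge c\rho\sqrt{T_0}\,L^{-3/2}.$$

**Arbitrary outputs.** Take $T_0=1$. For an output $P\in\mathcal K_k$ with diagonal blocks $P_{11}$ and $P_{22}$, put $q=\|P_{22}\|_*/k$. Since $\|P_{11}\|_*+\|P_{22}\|_*\le k$, the conditional gain of $P$ is at most $(1-q)F_0+q\,kw_1$.

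Our choice of $\Gamma$ gives $\mathbb E|g-F(z)|+\mathbb E|kw_1-F(z)|\le\Delta/8$ under either sign. The two regrets are thus again bounded below by the right sides of (D.1).

**The case $\kappa>n$.** Here $\rho\le C\sqrt k\,L^{1/4}$, so a fixed library suffices. Let $E=\operatorname{diag}(I_k,0)$. Use offsets $\pm\lambda E$, whose actions tend to $\pm E$, and signals $\pm E/\sqrt{4kT_0}$.

The two block laws are Gaussians with means at distance one, so $\mathrm{TV}\le1/2$. For $P\in\mathcal K_k$, put $q=(1+\langle P,E\rangle/k)/2\in[0,1]$. The regrets at one step are $(1-q)\sqrt{k/T_0}$ and $q\sqrt{k/T_0}$. The average block regret is at least $\sqrt{kT_0}/4\ge c\rho\sqrt{T_0}L^{-3/2}$.

**Concatenation.** Take $T_0=\min(\lfloor\tau\rfloor,k^2)$ for selectors and $T_0=1$ for arbitrary outputs. Run $K$ blocks with independent uniform signs, and use zero signal afterwards. Earlier blocks only supply independent randomness, so the block bounds add.

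The path that follows the signs has at most $K$ runs. The signs and signals are independent of the noise. Hence some fixed realization of them has regret at least the average. This proves both lower bounds in Theorem 1. □
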